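# Decision-Independent Worst Cases beyond Comonotonicity in Two-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the second-stage cost is supermodular and only marginal information is available, the worst-case distribution of a two-stage problem is comonotone. We determine the worst case when dependence is limited. Our ambiguity set fixes marginal information, such as means and mean absolute deviations. It also bounds the co-movement of each pair of deviations, conditionally on the deviations that precede the pair in a fixed order. The cost must be convex, and each pair of parameters must be either substitutes or complements. If the bounds pass an explicit matrix test, a single renewal distribution is the worst case for every such cost. If each bound is attainable, the test is also necessary for a common worst case. The comonotone and independent distributions are special cases, and the test is passed by log-convex serial bounds and by hierarchical bounds. The robust problem then becomes a stochastic program. It has polynomial size in tree-structured cases and can otherwise be solved approximately by sampling, although exact evaluation is #P-hard. Without dependence bounds, we characterize the marginals and the patterns of substitutes and complements that admit a common worst case. This yields compact linear programs for some problems that are not supermodular.

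*Key words:* distributionally robust optimization; two-stage optimization; supermodularity; dependence; renewal sequences

## 1. Introduction

In a two-stage problem, a first decision is fixed before the uncertain parameters are observed and a corrective decision is made afterwards. Distributionally robust optimization (DRO) evaluates the first decision under the least favorable distribution in an ambiguity set. That distribution usually changes with the decision and is hard to find. For instance, the problem is NP-hard when the right-hand side is uncertain with known mean and covariance (Bertsimas et al. 2010).

Two ambiguity sets are known to avoid this difficulty. Both specify supports, means and mean absolute deviations (MADs), and both use the three-point marginals of Ben-Tal and Hochman (1972). Postek et al. (2018) assume independence, and the worst case is the product of these marginals. Long, Qi and Zhang (2024) allow arbitrary dependence and assume a supermodular cost. Their worst case is the comonotone coupling, which has at most $2n+1$ points. This continues the work of Lorentz (1953), Tchen (1980), Agrawal et al. (2010) and Chen et al. (2022). In both models the worst case does not depend on the decision.

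Most applications lie between these extremes. Independence overstates the benefit of pooling demands or duplicating facilities, while comonotonicity can remove that benefit entirely. Long et al. note that their worst case may be unrealistically correlated, and they mitigate this with latent scenarios. Natarajan et al. (2023) obtain tractable models with *lower* bounds on cross moments, but such bounds do not exclude comonotone dependence. De Vecchi et al. (2026) study Wasserstein restrictions on dependence for the tail risk of a sum. We ask which direct *upper* bounds on dependence preserve an explicit worst case for all supermodular costs.

The question belongs also to the theory of the supermodular order. Gaussian vectors are ordered by their covariances (Slepian 1962, Kahane 1986, Müller 2001), as are certain binomial and Poisson vectors (Kızıldemir and Privault 2015). Markov chains and trees can be compared edge by edge under monotonicity conditions (Hu and Pan 2000, Ansari and Ritter 2024). In these results both distributions belong to the structured family. Replacement arguments compare general vectors, notably with their independent versions, under conditions of association type (Denuit et al. 2001, Christofides and Vaggelatou 2004, Rüschendorf 2004). Our proof is a relative of those arguments, with a renewal process as the reference. For sums, Rio (2000) derives tail bounds from bounds on conditional expectations, and León and Perron (2004) bound reversible chains by two-state chains.

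In this paper, we bound the co-movement of each pair of deviations, given the deviations that precede the pair. We impose no Markov property, factor structure or parametric form. The main results are as follows.

1. If the bounds are of *renewal type*, which is checked by inverting a triangular matrix, an explicit renewal distribution is the worst case (Theorem 1). This holds for every convex cost with a given pattern of substitutes and complements. Supermodular costs are one such class.
2. If each bound is attainable, a common worst case exists *only* for bounds of renewal type (Theorem 2). For nonincreasing stationary bounds on forecasts, it exists exactly when the bounds form a renewal sequence (Theorem 3). Unconditional covariance bounds cannot replace the conditional ones (Proposition 3).
3. With marginal information alone, a common worst case exists exactly when all pairs can be made comonotone or countermonotone at once, as the pattern prescribes (Theorem 4). This extends the linear program of Long et al. beyond supermodularity.
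4. For supermodular costs, we add renewal-type bounds on joint upward and joint downward deviations to the mean–MAD set of Long et al. The worst-case cost above nominal is then found exactly under an explicit condition, and always within a factor of two (Theorem 5).

Section 2 presents the model and its worst case. Section 3 gives the necessary conditions, and Section 4 treats marginal and mean–MAD information. Sections 5 and 6 contain applications and an example, and Section 7 concludes. The proofs are in the Appendix.

**Notation and convention.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$, and $e_i$ is the $i$th unit vector. For a vector $w$, we obtain $w_{<k}$ by setting the entries $k,k+1,\dots$ to zero. Conditional inequalities hold almost surely. The *multilinear interpolation* of $\varphi:\{0,1\}^N\to\mathbb R$ is $\Phi(w)=\mathbb E\varphi(\eta)$, where the $\eta_k$ are independent Bernoulli$(w_k)$ variables.

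## 2. Two-Stage Problems with Dependence Bounds

### 2.1. Model

The uncertain vector $z$ lies in a box $Z\subset\mathbb R^n$. The second-stage cost is

$$g(x,z)=\min\{b^\top y:\ Wx+Uy\ge Vz+v^0\},$$

which we assume finite on $X\times Z$. We study

$$\min_{x\in X}\Big\{a^\top x+\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}\,g(x,z)\Big\}. \tag{1}$$

**Definition 1.** A *sign pattern* is a symmetric matrix $\sigma\in\{-1,1\}^{n\times n}$ with unit diagonal. The class $\mathcal G_\sigma$ consists of the continuous convex functions $f:Z\to\mathbb R$ such that

$$\sigma_{ij}\big[f(z+se_i+te_j)-f(z+se_i)-f(z+te_j)+f(z)\big]\ge0$$

whenever $i\ne j$, $s,t\ge0$ and the four points lie in $Z$. A member of an ambiguity set is a *universal worst case* if it maximizes $\mathbb Ef$ over that set for every $f\in\mathcal G_\sigma$.

Parameters $i$ and $j$ are substitutes if $\sigma_{ij}=1$ and complements if $\sigma_{ij}=-1$. The pattern $\sigma\equiv1$ gives the convex supermodular functions. We assume that $g(x,\cdot)\in\mathcal G_\sigma$ for all $x\in X$.

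**Deviations.** For each coordinate, fix a finite grid that contains both ends of its range. Let $B\subset Z$ be the product of these grids, and choose a base point $z^0\in B$. Let $N$ be the total number of segments between consecutive grid points.

Segment $k$ belongs to a coordinate $i(k)$. It has sign $s_k=1$ if it lies above the base point and $s_k=-1$ otherwise. Its *deviation* $w_k(z)\in[0,1]$ is the fraction of the segment that lies between $z^0_{i(k)}$ and $z_{i(k)}$. Thus

$$z=z^0+Dw(z),$$

where column $k$ of $D$ is $s_ke_{i(k)}$ times the length of the segment. Note that $z^0+Dw\in Z$ for all $w\in[0,1]^N$.

The marginal information is $\mathbb Ew=p$ for a given $p\in(0,1)^N$. Two configurations are of particular interest.

- **Mean–support.** Each grid has two points and $z^0$ is the lower corner. After scaling, $Z=[0,1]^n$ and $w=z$.
- **Mean–MAD.** The grids are $\{\underline z_i,\mu_i,\overline z_i\}$ and $z^0=\mu$. The deviations are
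$$w_i^+=\frac{(z_i-\mu_i)^+}{\overline z_i-\mu_i},\qquad w_i^-=\frac{(\mu_i-z_i)^+}{\mu_i-\underline z_i}.$$
Mean $\mu_i$ and MAD $\delta_i$ correspond to $p_i^+=\delta_i/(2(\overline z_i-\mu_i))$ and $p_i^-=\delta_i/(2(\mu_i-\underline z_i))$.

**Dependence.** The numbering of the segments is part of the model. It may follow time or a traversal of a hierarchy, for example. Put $\tau_{kl}=s_ks_l\sigma_{i(k)i(l)}$. Given $q_{kl}\in[0,1]$ for $k<l$, define

$$\mathcal F=\left\{\mathbb P\text{ on }Z\ \middle|\ \begin{array}{l}\mathbb Ew=p,\\ \tau_{kl}\,\mathbb E\big[w_k(w_l-q_{kl})\mid w_{<k}\big]\le0\quad\text{for all }k<l\end{array}\right\}. \tag{2}$$

This is a convex set. For binary substitutes, the constraint says that once event $k$ occurs, no pattern of earlier events raises the probability of event $l$ above $q_{kl}$. It implies $\operatorname{Cov}(w_k,w_l)\le p_k(q_{kl}-p_l)$. For complements the inequality is reversed. The choice $q_{kl}=(1+\tau_{kl})/2$ makes the constraint vacuous.

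We impose no restriction within a coordinate. For two of its segments on opposite sides of the base point, we set $q_{kl}=0$. For two on the same side, we number the outer one first and set $q_{kl}=1$. In both cases $w_k(w_l-q_{kl})=0$ on all of $Z$.

### 2.2. The worst-case distribution

Add an index $0$, and set $q_{0l}=p_l$ for $l\in[N]$ and $q_{kk}=1$ for all $k$. Let $Q=(q_{kl})_{0\le k\le l\le N}$ be the resulting upper triangular matrix, and let $T=I-Q^{-1}$. Equivalently, $T$ is the strictly upper triangular solution of

$$q_{kl}=\sum_{k<m\le l}t_{km}\,q_{ml},\qquad 0\le k<l\le N. \tag{3}$$

**Definition 2.** The bounds are of *renewal type* if $T\ge0$ and every row of $T$ has sum at most one.

This can be tested in $O(N^3)$ operations. When it holds, $T$ defines a random walk on the indices.

> **Algorithm 1** (sampling the worst case)
>
> 1. Set $k=0$ and $\xi=0\in\{0,1\}^N$.
> 2. With probability $t_{kl}$, set $\xi_l=1$ and $k=l$, and repeat this step. With probability $1-\sum_lt_{kl}$, stop.
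> 3. Return $z^0+D\xi$.

We call the law $\mathbb P^*$ of the output the *renewal distribution*. The sequence $\xi$ is a nonstationary regenerative phenomenon in discrete time (see Kingman 1972).

**Lemma 1.** *The bounds are of renewal type if and only if some distribution on $Z$ satisfies all constraints in (2) with equality. In that case $\mathbb P^*$ is the only such distribution supported on $B$, and $w(z^0+D\xi)=\xi$ almost surely.*

Let $\xi^l\in\{0,1\}^N$ indicate the indices visited after $l$ when the walk starts at $l$. The next identity is the main step. It splits the difference between a function and its renewal expectation into terms that the constraints control.

**Proposition 1.** *Suppose the bounds are of renewal type. For every multilinear $\Phi$ and every $w\in[0,1]^N$,*

$$\Phi(w)-\mathbb E\Phi(\xi^0)=\sum_{l}(w_l-p_l)\,\mathbb E\big[\partial_l\Phi(\xi^l)\big]+\sum_{k<l}w_k(w_l-q_{kl})\,\mathbb E\big[\partial_k\partial_l\Phi(w_{<k}+\xi^l)\big], \tag{4}$$

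*where $k,l\in[N]$ and the expectations are over the walks.*

Although $\Phi$ may have degree $N$, only first and second derivatives appear. The coefficient of $w_k(w_l-q_{kl})$ depends on $w$ only through $w_{<k}$, which is the information on which (2) conditions.

**Theorem 1.** *If the bounds are of renewal type, then $\mathbb P^*\in\mathcal F$ and*

$$\max_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}f=\mathbb E_{\mathbb P^*}f\qquad\text{for all }f\in\mathcal G_\sigma.$$

*In the mean–support configuration with distributions restricted to $\{0,1\}^n$, the same holds for every function on $\{0,1\}^n$ with sign pattern $\sigma$.*

The second statement does not use convexity. It therefore covers integer recourse under binary uncertainty, provided the cost has the sign pattern.

### 2.3. Reformulation

**Corollary 1.** *For bounds of renewal type, Problem (1) is equivalent to*

$$\min\Big\{a^\top x+\sum_z\mathbb P^*(z)\,b^\top y^z:\ x\in X,\ \ Wx+Uy^z\ge Vz+v^0\ \text{ for all }z\in\operatorname{supp}\mathbb P^*\Big\}. \tag{5}$$

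*There are at most $N+1$ scenarios if each column of $T$ has at most one positive entry. There are at most $1+N(N+1)/2$ if each row other than row $0$ has at most one positive entry.*

In other cases the support can be exponentially large. Sampling gives an additive approximation, and an efficient exact method cannot be expected in general.

**Proposition 2.**

1. *Suppose the bounds are of renewal type and $X\subseteq[-R,R]^r$. Suppose $a^\top x+g(x,z)$ is $L$-Lipschitz in $x$ in the maximum norm and, for each $x$, varies by at most $C$ over $Z$. Replace $\mathbb P^*$ in (5) by the empirical law of*
$$S\ge 8(C/\varepsilon)^2\big(r\ln\lceil16LR/\varepsilon\rceil+\ln(2/\gamma)\big)$$
*independent samples from Algorithm 1. With probability at least $1-\gamma$, every minimizer is $\varepsilon$-optimal for (1).*
2. *Exact evaluation of the worst-case cost is #P-hard, even for bounds of renewal type and supermodular costs.*
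3. *For arbitrary bounds, deciding whether $\mathcal F$ is nonempty is NP-hard.*

## 3. Conditions for a Universal Worst Case

Call the bound $q_{kl}$ *attainable* if some $\mathbb P\in\mathcal F$ has $\mathbb E[w_kw_l]=p_kq_{kl}$. Different pairs may use different distributions.

**Theorem 2.** *Suppose $\mathcal F\ne\emptyset$ and every bound is attainable. Then $\mathcal F$ has a universal worst case if and only if the bounds are of renewal type. If they are not, there is a problem (1) with finite $X$ and $g(x,\cdot)\in\mathcal G_\sigma$ for which no distribution is a worst case for all $x\in X$.*

One might hope to keep only the covariance bounds implied by (2). The next result shows why the conditioning is needed.

**Proposition 3.** *Take the mean–support configuration with $\sigma\equiv1$ and $n\ge3$. Suppose the bounds are of renewal type and $\mathbb P^*$ gives positive mass to every vertex.*

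1. *The set $\{\mathbb P:\mathbb Ez=p,\ \mathbb E[z_kz_l]\le p_kq_{kl}\text{ for }k<l\}$ has no universal worst case.*
2. *If the constraint in (2) is dropped for a single pair at a single history in $\{0,1\}^{k-1}$, then $\mathbb P^*$ is no longer a universal worst case.*

Dependence can also be limited by bounding what can be predicted. In the mean–support configuration with $\sigma\equiv1$, define

$$\mathcal H=\big\{\mathbb P\text{ on }[0,1]^n:\ \mathbb Ez=p,\ \ \mathbb E[z_l\mid z_1,\dots,z_k]\le q_{kl}\ \text{ for all }k<l\big\}. \tag{6}$$

Here $q_{kl}$ bounds every forecast of $z_l$ made after $k$ observations. The tower property gives $\mathcal H\subseteq\mathcal F$.

**Theorem 3.** *Suppose $p_l\le q_{1l}\le\dots\le q_{l-1,l}\le1$ for every $l$.*

1. *If $T\ge0$, the bounds are of renewal type and $\mathbb P^*$ is a universal worst case of $\mathcal H$.*
2. *If $p_kq_{kl}\le p_l$ for all $k<l$ and $\mathcal H$ has a universal worst case, then $T\ge0$.*
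3. *Suppose all means equal $\bar p$ and $q_{kl}=u_{l-k}$, where $1=u_0\ge u_1\ge\dots\ge u_{n-1}\ge\bar p$. Then $\mathcal H$ has a universal worst case if and only if $u$ is a renewal sequence. That is, the numbers $\phi_1,\dots,\phi_{n-1}$ defined by $u_d=\sum_{m=1}^d\phi_mu_{d-m}$ must be nonnegative.*

Several common descriptions of dependence pass the test.

**Proposition 4.** *The following bounds are of renewal type. The first three use the mean–support configuration and satisfy the monotonicity assumption of Theorem 3.*

1. **Serial dependence.** *All means equal $\bar p$, and $q_{kl}=\bar p+(1-\bar p)\rho_{l-k}$, where $\rho$ is nonnegative, nonincreasing and log-convex with $\rho_0=1$. This includes geometric decay, $\rho_d=(1+d)^{-\alpha}$ with $\alpha>0$, and equal correlations.*
2. **One bound for each site.** *Here $q_{kl}=q_l\in[p_l,1]$, with sites numbered by nondecreasing $p_l/q_l$. To sample $\mathbb P^*$, draw $\zeta$ uniformly from $[0,1]$. Each site with $\zeta\le p_l/q_l$ equals one independently with probability $q_l$, and the other sites equal zero.*
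3. **Hierarchical dependence.** *The sites are the leaves of a rooted tree in depth-first order. Internal nodes have numbers $\Lambda_v\ge1$ that do not decrease away from the root, and $\Lambda_{\mathrm{parent}(l)}p_l\le1$. The bound is $q_{kl}=\Lambda_vp_l$, where $v$ is the lowest common ancestor of $k$ and $l$.*
4. **Two-sided serial dependence.** *In the mean–MAD configuration, let $p_i^\pm=p^\pm$ with $p^++p^-\le1$, and number the deviations coordinate by coordinate. For $\rho\in[0,1]$ and $i<j$, the bound between $w_i^s$ and $w_j^{s'}$ is $\rho^{j-i}\mathbf 1[s=s']+(1-\rho^{j-i})p^{s'}$.*

In the second family, $q_l=1$ gives the comonotone distribution and $q_l=p_l$ gives the independent one. In the fourth, $\rho=1$ gives the worst case of Long et al. and $\rho=0$ gives that of Postek et al.

## 4. Marginal and Mean–MAD Information

Theorem 1 is informative even when all dependence constraints are vacuous. Let $\mathcal M=\{\mathbb P\text{ on }Z:\mathbb Ew=p\}$. Call a distribution on $B$ *$\sigma$-monotone* if any two of its atoms $z,z'$ satisfy

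$$\sigma_{ij}(z_i-z_i')(z_j-z_j')\ge0\qquad\text{for all }i,j.$$

Under such a distribution, substitutes are comonotone and complements are countermonotone.

**Theorem 4.** *The set $\mathcal M$ has a universal worst case if and only if it contains a $\sigma$-monotone distribution. Any such distribution is a universal worst case and has at most $N+1$ atoms.*

For $\sigma\equiv1$ this recovers the $(2n+1)$-point distribution of Long et al. When all pairs are complements, it includes the mutually exclusive distributions studied by Dhaene and Denuit (1999). It also covers mixed patterns that no reversal of coordinates turns into supermodularity, as Section 5.3 shows.

We now return to supermodular costs and allow the MADs to be known only through upper bounds. In the mean–MAD configuration, let $\mathcal F^\pm$ contain the distributions on $Z$ with mean $\mu$ and MADs at most $\delta$ that satisfy

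$$\mathbb E\big[w_i^s(w_j^s-q_{ij}^s)\mid w^s_{<i}\big]\le0,\qquad i<j,\quad s\in\{+,-\}.$$

The two directions may use different orders of the coordinates. Nothing is assumed about how upward deviations relate to downward ones.

Suppose $(p^+,q^+)$ and $(p^-,q^-)$ are each of renewal type, with walks $\xi^+,\xi^-\in\{0,1\}^n$ started at $0$. Let $D^+$ and $D^-$ be the corresponding blocks of $D$, and put

$$\theta=\max\{1,\ \Pr(\xi^+\ne0)+\Pr(\xi^-\ne0)\}\in[1,2].$$

Let $\mathbb P^\theta$ give mass $\Pr(\xi^s=\eta)/\theta$ to $\mu+D^s\eta$ for each sign $s$ and each $\eta\ne0$. The remaining mass is placed at $\mu$.

**Theorem 5.** *Under these assumptions $\mathbb P^\theta\in\mathcal F^\pm$, and every continuous convex supermodular $f$ satisfies*

$$\mathbb E_{\mathbb P^\theta}f-f(\mu)\ \le\ \sup_{\mathbb P\in\mathcal F^\pm}\mathbb E_{\mathbb P}f-f(\mu)\ \le\ \theta\big(\mathbb E_{\mathbb P^\theta}f-f(\mu)\big).$$

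Thus $\mathbb P^\theta$ is an exact universal worst case when $\theta=1$. If the nominal cost $a^\top x+g(x,\mu)$ is nonnegative on $X$, optimizing under $\mathbb P^\theta$ gives a decision within a factor $\theta\le2$ of the robust optimum.

## 5. Applications

### 5.1. Reliable facility location

Let $z_i=1$ indicate that facility $i$ fails. Consider a customer whose service costs, in increasing order, are $c_1\le\dots\le c_n$, with an outside option at cost $c_{n+1}\ge c_n$. Let $A_r(x)$ be the set of open facilities among the $r$ cheapest. The customer's cost is the supermodular function

$$c_1+\sum_{r=1}^n(c_{r+1}-c_r)\prod_{i\in A_r(x)}z_i.$$

Under bounds of renewal type, its worst-case expectation has a closed form. The product over a nonempty set $\{k_1<\dots<k_m\}$ is replaced by $p_{k_1}q_{k_1k_2}\cdots q_{k_{m-1}k_m}$. This extends the marginal model of Lu et al. (2015) to limited regional dependence, using the hierarchical bounds of Proposition 4.

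### 5.2. Lot-sizing and appointment scheduling

Long et al. prove supermodularity for lot-sizing on a network, for appointment scheduling as a function of the service times, and for assemble-to-order systems in the proportional tree family. Whenever these costs are finite on the support, Corollary 1 and Theorem 5 apply to them without further analysis. For example, service times may be serially dependent subject to (6), with log-convex forecast bounds.

### 5.3. The generalized M system

In this assemble-to-order system, product $i\in[n]$ uses one unit of component $i$. Product $0$ uses $c_i\ge0$ units of each component $i$. Up to affine terms, the second-stage cost is

$$g(x,z)=-\max\Big\{\sum_{j=0}^nr_jy_j:\ y_i+c_iy_0\le x_i\ (i\in[n]),\ \ 0\le y\le z\Big\},$$

where $r,x,z\ge0$. Long et al. observe that this cost is not supermodular in general.

**Proposition 5.** *This cost has the sign pattern $\sigma_{0i}=1$ and $\sigma_{ij}=-1$ for distinct $i,j\in[n]$. Suppose only means and supports are known, and the normalized means satisfy $\sum_{i=1}^np_i\le p_0$. Then the following distribution on $n+2$ points is a worst case for every $x$:*

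- *with probability $p_i$, only demands $0$ and $i$ are at their upper bounds;*
- *with probability $p_0-\sum_{i=1}^np_i$, only demand $0$ is at its upper bound;*
- *with probability $1-p_0$, no demand is at its upper bound.*

*In each case the other demands are at their lower bounds.*

For other means, Theorem 1 still applies whenever dependence bounds of renewal type are given.

## 6. A Numerical Example

Ten demands in $[0,1]$, each with mean $0.1$, share a capacity $x\ge0$. The total cost is $0.05x+(\sum_iz_i-x)^+$. Suppose no forecast of a demand from earlier demands exceeds $q$.

By Theorem 3 and Proposition 4, the worst-case total demand is Binomial$(10,q)$ with probability $0.1/q$ and is zero otherwise. This gives the following solutions.

| Forecast bound $q$ | Largest correlation | Optimal capacity | Worst-case cost |
|---|---|---|---|
| 1.0 | 1.00 | 10 | 0.500 |
| 0.5 | 0.44 | 6 | 0.348 |
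| 0.2 | 0.11 | 4 | 0.220 |
| 0.1 | 0.00 | 3 | 0.165 |

The first and last rows are the comonotone and independent solutions. The intermediate bounds lead to substantially different capacities.

## 7. Conclusion

Comonotonicity and independence belong to one family of decision-independent worst cases. Among attainable conditional pairwise bounds, this family corresponds exactly to the bounds of renewal type. The cost needs to be convex with a fixed sign for each pair of parameters, and supermodularity is one such case.

The model has two limitations. Its constraints are stronger than covariance bounds and depend on an ordering. Also, the resulting stochastic program generally requires sampling. It remains open how well the problem can be approximated when the bounds are not of renewal type.

## Appendix: Proofs

### A.1. Proof of Lemma 1

Suppose the bounds are of renewal type. Since $T$ is nilpotent, $\sum_{m\ge0}T^m=(I-T)^{-1}=Q$. The walk is increasing, so from $k$ it visits $l$ with probability $q_{kl}$. Hence $\mathbb E\xi=p$, and the Markov property gives

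$$\mathbb E[\xi_k(\xi_l-q_{kl})\mid\xi_{<k}]=0.$$

For two segments of one coordinate we have $q_{kl}\in\{0,1\}$, so $\xi_k(\xi_l-q_{kl})=0$ almost surely. The visited segments of a coordinate therefore lie on one side of the base point and form an interval starting there. It follows that $z^0+D\xi\in B$ and $w(z^0+D\xi)=\xi$. Thus $\mathbb P^*$ satisfies all the equalities.

Conversely, suppose a distribution satisfies the equalities. Put $w_0=p_0=1$, and for $k<m$ define

$$v_{km}=w_kw_m\prod_{k<j<m}(1-w_j)\ge0.$$

Telescoping the products gives

$$\sum_{m>k}v_{km}\le w_k,\qquad w_kw_l=v_{kl}+\sum_{k<m<l}v_{km}w_l.$$

Since $v_{km}$ is $w_m$ times a function of $w_{<m}$, we have $\mathbb E[v_{km}w_l]=q_{ml}\mathbb Ev_{km}$ for $m<l$. Also $\mathbb E[w_kw_l]=p_kq_{kl}$. Hence the numbers $\mathbb Ev_{km}/p_k$ solve (3) and must equal $t_{km}$. They are nonnegative and have row sums at most one.

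Finally, the equalities determine $\mathbb E\prod_{k\in A}w_k$ for every $A\subseteq[N]$, by repeatedly removing the largest index. These moments determine a distribution on $\{0,1\}^N$, which proves uniqueness on $B$. ∎

### A.2. Proof of Proposition 1

Both sides are linear in $\Phi$ and vanish on constants. It suffices to take $\Phi(w)=w_{k_1}\cdots w_{k_r}$ with $k_1<\dots<k_r$. Set $k_0=0$ and

$$c_m=\prod_{j=m}^{r-1}q_{k_jk_{j+1}},\qquad R_m=c_m\prod_{j=1}^mw_{k_j}\qquad(0\le m\le r).$$

By the Markov property, $c_m$ is the probability that the walk from $k_m$ visits all of $k_{m+1},\dots,k_r$. Thus $R_0=\mathbb E\Phi(\xi^0)$ and $R_r=\Phi(w)$.

The entries of $\xi^l$ up to $l$ are zero. So the first sum in (4) can have a nonzero term only for $l=k_1$. That term is $(w_{k_1}-p_{k_1})c_1=R_1-R_0$.

The entries of $w_{<k}+\xi^l$ strictly between $k$ and $l$ are zero. So the second sum can have a nonzero term only for $(k,l)=(k_{m-1},k_m)$ with $2\le m\le r$. That term is

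$$w_{k_1}\cdots w_{k_{m-1}}\,(w_{k_m}-q_{k_{m-1}k_m})\,c_m=R_m-R_{m-1}.$$

The terms add up to $R_r-R_0$. ∎

### A.3. Proofs of Theorem 1 and Corollary 1

Lemma 1 gives $\mathbb P^*\in\mathcal F$. For $f\in\mathcal G_\sigma$, let $\Phi$ be the multilinear interpolation of $\eta\mapsto f(z^0+D\eta)$. Jensen's inequality gives $f(z)\le\Phi(w(z))$, and $\mathbb E_{\mathbb P^*}f=\mathbb E\Phi(\xi^0)$.

Let $d_k$ denote column $k$ of $D$. If $i(k)\ne i(l)$, then on $[0,1]^N$ the derivative $\partial_k\partial_l\Phi$ is an average of differences

$$f(y+d_k+d_l)-f(y+d_k)-f(y+d_l)+f(y),$$

with all four points in $Z$. By Definition 1, $\tau_{kl}\partial_k\partial_l\Phi\ge0$.

Now put $w=w(z)$ in (4) and integrate under any $\mathbb P\in\mathcal F$. The first sum has expectation zero. In the second sum, terms with $i(k)=i(l)$ vanish identically. Every other term has the form $\tau_{kl}h(w_{<k})w_k(w_l-q_{kl})$ with $h\ge0$ bounded, so its expectation is nonpositive by (2). Therefore

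$$\mathbb E_{\mathbb P}f\le\mathbb E_{\mathbb P}\Phi(w)\le\mathbb E\Phi(\xi^0)=\mathbb E_{\mathbb P^*}f.$$

For binary $z$ in the mean–support configuration, $f(z)=\Phi(z)$. Only values at vertices are then used, and convexity is unnecessary.

Applying the theorem to $g(x,\cdot)$ gives (5). Each scenario corresponds to a path of the walk. Under the column condition, a nonempty path is determined by its last index. Under the row condition, it is determined by its first and last nonzero indices. ∎

### A.4. Rounding and test functions

Given $z\sim\mathbb P$, draw independent variables $\eta_k\sim\text{Bernoulli}(w_k(z))$. Call the law $\widehat{\mathbb P}$ of $z^0+D\eta$ the *rounding* of $\mathbb P$.

**Lemma 2.** *The rounding is supported on $B$ and preserves $\mathbb Ew_k$ and $\mathbb E[w_kw_l]$ for $k\ne l$. The sets $\mathcal F$, $\mathcal H$ and $\mathcal M$ are closed under rounding.*

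*Proof.* Each coordinate has at most one fractional deviation. Hence $z^0+D\eta\in B$, and its deviation vector is $\eta$. Expectations of multilinear functions of $w$ are preserved.

Let $h\ge0$ be a function of $\eta_{<k}$, with multilinear interpolation $H\ge0$. Then

$$\mathbb E[h(\eta_{<k})\eta_k(\eta_l-q_{kl})]=\mathbb E[H(w_{<k})w_k(w_l-q_{kl})].$$

This proves closure for $\mathcal F$. The same calculation with $h(\eta_1,\dots,\eta_k)(\eta_l-q_{kl})$ proves it for $\mathcal H$. ∎

**Lemma 3.** *Let $\mathcal A\subseteq\mathcal M$ be closed under rounding. For each $k<l$ there is a nonnegative polyhedral $f_{kl}\in\mathcal G_\sigma$ such that every maximizer of $\mathbb Ef_{kl}$ over $\mathcal A$ also maximizes $\tau_{kl}\mathbb E[w_kw_l]$ over $\mathcal A$.*

*Proof.* If $i(k)=i(l)$, then $\mathbb E[w_kw_l]=p_kq_{kl}$ throughout $\mathcal M$, and we take $f_{kl}=0$.

Otherwise, set $\omega_l=w_l$ if $\tau_{kl}=1$ and $\omega_l=1-w_l$ if $\tau_{kl}=-1$. We can write $w_k=\min\{1,\alpha^+\}$ and $\omega_l=\min\{1,\beta^+\}$, where $\alpha$ is affine in $z_{i(k)}$ and $\beta$ is affine in $z_{i(l)}$. The product of their slopes has sign $s_ks_l\tau_{kl}=\sigma_{i(k)i(l)}$. Define

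$$\begin{aligned}f_{kl}&=\max\{\alpha^++\beta^+-1,\ (\alpha-1)^++(\beta-1)^+\}\\&=(w_k+\omega_l-1)^++(\alpha-1)^++(\beta-1)^+.\end{aligned}$$

The first expression shows that $f_{kl}$ is nonnegative, convex and polyhedral. The second shows that it has sign pattern $\sigma$.

The last two terms are univariate and linear between grid points. They are therefore affine in $w$ and have constant expectation on $\mathcal A$. So a maximizer $\mathbb P^\circ$ of $\mathbb Ef_{kl}$ satisfies, for every $\mathbb P\in\mathcal A$,

$$\mathbb E_{\mathbb P^\circ}[w_k\omega_l]\ge\mathbb E_{\mathbb P^\circ}(w_k+\omega_l-1)^+\ge\mathbb E_{\widehat{\mathbb P}}(w_k+\omega_l-1)^+=\mathbb E_{\mathbb P}[w_k\omega_l].$$

Finally, $\mathbb E[w_k\omega_l]$ and $\tau_{kl}\mathbb E[w_kw_l]$ differ by a constant on $\mathcal A$. ∎

### A.5. Proof of Theorem 2

Sufficiency is Theorem 1. For necessity, suppose $\mathbb P^\circ\in\mathcal F$ maximizes every $\mathbb Ef_{kl}$. By Lemma 3 and attainability,

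$$\tau_{kl}\mathbb E_{\mathbb P^\circ}[w_k(w_l-q_{kl})]\ge0.$$

By (2), the corresponding conditional expectation given $w_{<k}$ is nonpositive. It must therefore vanish almost surely. Lemma 1 shows that the bounds are of renewal type.

For the last statement, let $X$ be the set of unit vectors indexed by pairs $k<l$. Take

$$g(x,z)=\sum_{k<l}\big(f_{kl}(z)-K(1-x_{kl})\big)^+,$$

where $K$ bounds all the $f_{kl}$ on $Z$. This is a linear programming value function of the required form. It equals $f_{kl}$ at the corresponding unit vector. A distribution that is a worst case for every $x$ would therefore force the bounds to be of renewal type. ∎

### A.6. Proof of Proposition 2

*Part 1.* Divide $[-R,R]^r$ into $\lceil16LR/\varepsilon\rceil^r$ cubes of side at most $\varepsilon/(8L)$. Choose a point of $X$ in each cube that meets $X$. By Hoeffding's inequality, the sampling error at one such point exceeds $\varepsilon/4$ with probability at most $2\exp(-S\varepsilon^2/(8C^2))$. A union bound and the Lipschitz property bound the error by $\varepsilon/2$ on all of $X$, with probability at least $1-\gamma$. Corollary 1 completes the argument.

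*Part 2.* In the mean–support configuration, take $p_l=q_{kl}=1/2$. Then $\mathbb P^*$ is uniform on $\{0,1\}^n$. For a nonnegative integer vector $c$ and an integer $t$,

$$\mathbb E(c^\top z-t)^+-\mathbb E(c^\top z-t-1)^+=\Pr(c^\top z>t).$$

Both functions are convex and supermodular. Two evaluations therefore count knapsack solutions, which is #P-hard (see Dyer and Frieze 1988).

*Part 3.* Given a graph on $[n]$, use the mean–support configuration with $\sigma\equiv1$ and all means equal to $\bar p$. Set $q_{kl}=0$ on edges and $q_{kl}=1$ otherwise. By Lemma 2, $\mathcal F$ is nonempty exactly when some random independent set contains each vertex with probability $\bar p$. This holds exactly when the fractional chromatic number is at most $1/\bar p$. Deciding that is NP-hard (Lund and Yannakakis 1994). ∎

### A.7. Proof of Proposition 3

*Part 1.* Let $f_1=(z_1+z_2+z_3-2)^+$ and $f_2=(1-z_1-z_2-z_3)^+$. Both are convex and supermodular. On the cube,

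$$f_1+f_2\le z_1z_2z_3+\prod_{i\le3}(1-z_i)=1-\sum_{i\le3}z_i+\sum_{i<j\le3}z_iz_j,$$

with equality at vertices. Every member of the set therefore satisfies $\mathbb E(f_1+f_2)\le\mathbb E_{\mathbb P^*}(f_1+f_2)$.

Now add $\epsilon\prod_{i\le3}(2z_i-1)$ to the mass of $\mathbb P^*$ at each vertex $z$. For small $|\epsilon|$ this gives a distribution with the same first and second moments. A positive $\epsilon$ increases $\mathbb Ef_1$, and a negative one increases $\mathbb Ef_2$. A common maximizer would have to exceed $\mathbb P^*$ on both functions, which is impossible.

*Part 2.* On $\{0,1\}^n$, consider the constant function $1$, the functions $z_l-p_l$, and the functions

$$\chi_\eta(z)\,z_k(z_l-q_{kl}),\qquad k<l,\quad\eta\in\{0,1\}^{k-1}.$$

Here $\chi_\eta$ is the multilinear indicator that the first $k-1$ coordinates equal $\eta$. By (4), these functions span all functions on $\{0,1\}^n$. There are $1+n+\sum_{k<l}2^{k-1}=2^n$ of them, so they form a basis.

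Fix $(k,l,\eta)$. Since $\mathbb P^*$ has full support, a small perturbation gives a distribution $\mathbb P$ under which this one basis function has expectation $\epsilon>0$, while all other basis expectations are unchanged. Let

$$\Phi(z)=\chi_\eta(z)z_kz_l+\sum_{i<j,\ (i,j)\ne(k,l)}z_iz_j.$$

The mixed derivatives of the first term lie in $[-1,1]$ on the cube, and $\partial_k\partial_l\Phi=\chi_\eta\ge0$. Hence $\Phi$ is supermodular. Identity (4) gives $\mathbb E_{\mathbb P}\Phi-\mathbb E_{\mathbb P^*}\Phi=\epsilon$. Adding a large multiple of $\sum_iz_i(z_i-1)$ makes $\Phi$ convex without changing its mixed derivatives or its values at vertices. ∎

### A.8. Proof of Theorem 3

*Part 1.* For $k<n$, equation (3), monotonicity and $T\ge0$ give

$$q_{kn}=\sum_mt_{km}q_{mn}\ge q_{kn}\sum_mt_{km}.$$

Since $q_{kn}>0$, the row sums are at most one.

It remains to show that $\mathbb P^*\in\mathcal H$. Condition on $\xi_1,\dots,\xi_k$, and let $j\in\{0,\dots,k\}$ be the last index visited so far. From $j$, the probability of skipping $j+1,\dots,k$ and visiting $l>k$ is

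$$q_{jl}-\sum_{j<m\le k}t_{jm}q_{ml}\ \le\ q_{jl}\Big(1-\sum_{j<m\le k}t_{jm}\Big).$$

The factor in parentheses is the probability of skipping those indices. The conditional probability of visiting $l$ is therefore at most $q_{jl}\le q_{kl}$. Since $\mathcal H\subseteq\mathcal F$, Theorem 1 applies.

*Part 2.* Fix $k<l$. Choose a Bernoulli pair with means $p_k,p_l$ and $\Pr(z_l=1\mid z_k=1)=q_{kl}$. This is possible because

$$\Pr(z_l=1\mid z_k=0)=\frac{p_l-p_kq_{kl}}{1-p_k}\in[0,p_l].$$

Let the other coordinates be Bernoulli variables with the prescribed means, independent of each other and of this pair. By monotonicity, the resulting distribution lies in $\mathcal H$. Thus every bound is attained in $\mathcal H$. As in A.5, Lemmas 2 and 3 force a universal worst case of $\mathcal H$ to satisfy (2) with equality. Lemma 1 gives $T\ge0$.

*Part 3.* For $1\le k<l$, equation (3) gives $t_{kl}=\phi_{l-k}$. The identity $Q=I+QT$ gives $t_{0l}=\bar p(1-\sum_{d<l}\phi_d)$. If $\phi\ge0$, the row-sum argument in Part 1, applied to row $1$, yields $\sum_{d<n}\phi_d\le1$. Hence $T\ge0$ if and only if $\phi\ge0$. Since $p_kq_{kl}\le\bar p=p_l$, Parts 1 and 2 both apply. ∎

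### A.9. Proof of Proposition 4

*Part 1.* The sequence $u_d=\bar p+(1-\bar p)\rho_d$ is positive and log-convex, so $u_{d+1}/u_d$ is nondecreasing. We use the argument of Kaluza (1928). We have $\phi_1=u_1>0$ and

$$\phi_{d+1}=\sum_{m=1}^d\phi_mu_{d-m}\Big(\frac{u_{d+1}}{u_d}-\frac{u_{d+1-m}}{u_{d-m}}\Big).$$

Induction gives $\phi\ge0$, and A.8 shows that the bounds are of renewal type.

For the remaining parts, Lemma 1 reduces the task to exhibiting a distribution on $B$ that satisfies the equalities.

*Part 2.* The stated distribution has means $p$. If $z_k=1$ and $l>k$, then $\zeta\le p_k/q_k\le p_l/q_l$. Hence $z_l=1$ with conditional probability $q_l$, whatever the earlier values.

*Part 3.* Activate the root with probability $1/\Lambda_{\mathrm{root}}$. Use independent coins on the edges as follows. An active node $u$ activates an internal child $v$ with probability $\Lambda_u/\Lambda_v$, and a leaf child $l$ with probability $\Lambda_up_l$. Let $z_l$ indicate that leaf $l$ is active. Then $\mathbb Ez_l=p_l$.

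If $z_k=1$ and $l>k$, their lowest common ancestor $v$ is active. By the depth-first order, the coins on the path from $v$ to $l$ affect none of $z_1,\dots,z_k$. They all succeed with probability $\Lambda_vp_l$, as required. Monotonicity holds because this ancestor moves away from the root as $k$ increases toward $l$.

*Part 4.* Start a chain on the states $\{-,0,+\}$ from the distribution $(p^-,1-p^--p^+,p^+)$. At each step, keep the state with probability $\rho$ and otherwise redraw it from this distribution. Map the three states at step $i$ to $\underline z_i,\mu_i,\overline z_i$. The event $w_i^s=1$ determines the state at step $i$, so the Markov property gives the equalities. ∎

### A.10. Proof of Theorem 4

Suppose $\mathbb P^\circ\in\mathcal M$ is $\sigma$-monotone. Choose one of its atoms as the base point. This replaces some deviations $w_k$ by $1-w_k$ and leaves $\mathcal M$ unchanged. The deviation vectors $w,w'$ of any two atoms satisfy

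$$\tau_{kl}(w_k-w_k')(w_l-w_l')\ge0.$$

If $\tau_{kl}=1$, the events $\{w_k=1\}$ and $\{w_l=1\}$ are therefore nested. If $\tau_{kl}=-1$, comparison with the base atom $w'=0$ shows that they are disjoint.

Number the deviations by nondecreasing $p_k$, placing outer segments first in ties. Set $q_{kl}=(1+\tau_{kl})/2$. This respects the conventions of Section 2.1. All dependence constraints are vacuous, so $\mathcal F=\mathcal M$. Moreover, $w_k(w_l-q_{kl})=0$ almost surely under $\mathbb P^\circ$.

By Lemma 1, $\mathbb P^\circ$ is the renewal distribution, and Theorem 1 shows that it is a universal worst case. Each atom other than the base is determined by the first $k$ with $w_k=1$, since then $w_l=q_{kl}$ for all $l>k$. There are thus at most $N+1$ atoms.

Conversely, suppose $\mathcal M$ has a universal worst case. By Lemmas 2 and 3, its rounding $\widehat{\mathbb P}$ maximizes $\mathbb E[w_k\omega_l]$ for each pair of segments on different coordinates, with $\omega_l$ as in Lemma 3.

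Recouple those two coordinates comonotonically if their sign is $1$ and countermonotonically otherwise. This stays in $\mathcal M$ and attains $\mathbb E[w_k\omega_l]=\min\{\mathbb Ew_k,\mathbb E\omega_l\}$. Hence the events $\{w_k=1\}$ and $\{\omega_l=1\}$ are nested under $\widehat{\mathbb P}$.

If two atoms violated $\sigma$-monotonicity in coordinates $i,j$, we could choose a segment between their values in each of these coordinates. The corresponding pair $(w_k,\omega_l)$ would take both values $(1,0)$ and $(0,1)$. This contradicts nesting, so $\widehat{\mathbb P}$ is $\sigma$-monotone. ∎

### A.11. Proof of Theorem 5

We have $\mathbb E[D^+\xi^+]=\delta/2=-\mathbb E[D^-\xi^-]$. So $\mathbb P^\theta$ has mean $\mu$ and MADs $\delta/\theta$. A function $h(w^s_{<i})w_i^s(w_j^s-q_{ij}^s)$ vanishes when $w^s=0$. Its expectation under $\mathbb P^\theta$ is therefore $1/\theta$ times its expectation under $\xi^s$, which is zero. Thus $\mathbb P^\theta\in\mathcal F^\pm$, and the lower bound follows.

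All three expressions in the theorem are unchanged when an affine function is subtracted from $f$. Subtracting a supporting affine function at the interior point $\mu$, we may assume $f\ge0$ and $f(\mu)=0$.

Let $\Phi^s$ be the multilinear interpolation of $\eta\mapsto f(\mu+D^s\eta)$. Supermodularity and convexity give

$$f(z)\le f(z\vee\mu)+f(z\wedge\mu)\le\Phi^+(w^+)+\Phi^-(w^-),$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Each $\Phi^s$ has nonnegative mixed second derivatives on the cube. Consequently,

$$\partial_l\Phi^s\ge\partial_l\Phi^s(0)=f(\mu+D^se_l)\ge0.$$

Every $\mathbb P\in\mathcal F^\pm$ has $\mathbb Ew^s\le p^s$. Both sums in (4), applied to $\Phi^s$, therefore have nonpositive expectation. Hence

$$\mathbb E_{\mathbb P}f\le\mathbb E\Phi^+(\xi^+)+\mathbb E\Phi^-(\xi^-)=\theta\,\mathbb E_{\mathbb P^\theta}f.\qquad∎$$

### A.12. Proof of Proposition 5

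Eliminating $y_1,\dots,y_n$ gives

$$-g(x,z)=\max\Big\{r_0y_0+\sum_{i=1}^nr_i\min\{z_i,\ x_i-c_iy_0\}:\ 0\le y_0\le z_0,\ \ c_iy_0\le x_i\ (i\in[n])\Big\}.$$

In the variables $(-y_0,-z_0,z_1,\dots,z_n)$, the objective is supermodular and the feasible set is a sublattice. Maximizing a supermodular function over the sections of a sublattice preserves supermodularity (Topkis 1998, Theorem 2.7.6). Thus $-g$ is supermodular in $(-z_0,z_1,\dots,z_n)$, which is the stated sign pattern for $g$.

Under the proposed distribution, the events that demands $1,\dots,n$ are high are disjoint, and each is contained in the event that demand $0$ is high. The distribution is therefore $\sigma$-monotone and has the prescribed means. Theorem 4 applies. ∎
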